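\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,dsfont}
\usepackage[nocompress]{cite}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\A}{\mathbb{A}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{On the Global Optimality of Mixed Switching Strategies in Semantics-Aware Remote Estimation of Finite Ergodic Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers remote estimation of a finite, irreducible and aperiodic Markov source over an i.i.d.\ erasure channel with feedback. Each error is penalized by a non-decreasing function of its duration, and the transmission frequency is constrained. Luo and Pappas described the optimal sensor as a simple mixture of two switching policies, for a fixed estimator that draws no information from silence and under a growth condition on the penalties. We optimize the sensor and the estimator \emph{jointly} over all causal strategies. With no symmetry or growth condition, the optimum is attained by mixing at most two stationary switching strategies. The mixture either randomizes at the deliveries of a single source value, with a closed-form coefficient, or is a time-sharing, and the second form cannot be excluded. Under a summability condition on the penalties, the same structure holds for every fixed age-based estimator that reaches a steady state. Under this condition it also holds for the exact maximum a posteriori estimator, with randomized thresholds and with ties resolved by the designer. For a fixed estimator with a single steady-state value and a lossy channel, summability is necessary and sufficient for finite cost, and at most one threshold needs to be randomized. Solved examples show that the gain over the fixed estimator can be arbitrarily large.
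\end{abstract}
\begin{IEEEkeywords}
Semantics of information, remote estimation, implicit information, switching policy, global optimality.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{monitor} in a networked control system has to follow a physical process from a limited number of updates. Classical designs spend these updates on reducing distortion~\cite{lipsa,chakravorty}. Semantics-aware designs also ask which error is being made and for how long~\cite{maatouk,luocost}, because a brief false alarm and a prolonged missed alarm have very different consequences.

Luo and Pappas~\cite{source} studied this question for a finite Markov source, an erasure channel and a budget on the transmission frequency. An error $(i,j)$ that has lasted $\delta$ slots costs $\rho_{i,j}(\delta)$. Their receiver propagates the last delivered state through the transition matrix and outputs the most likely value. Their main theorem states that, under a ratio condition on the growth of $\rho_{i,j}$, an optimal sensor randomizes at one state between two \emph{switching policies}, each of which transmits once the error duration reaches a threshold.

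This leaves the receiver unoptimized. When transmissions depend on the source, the absence of a packet is informative, so the propagated belief is not the posterior. Furthermore, even the exact maximum a posteriori (MAP) estimate need not minimize a cost that depends on error durations. Once the receiver adapts to the sensor, the problem is no longer a constrained Markov decision process (CMDP) for the sensor alone. We determine the structure of its solution for every finite, irreducible and aperiodic source. The paper makes four contributions.

(1) We prove a rearrangement principle (Theorem~\ref{thm:dominance}). For any receiver that outputs delivered values, every transmission policy can be replaced by a switching policy with possibly randomized thresholds. The replacement preserves the transmission probabilities and the receiver's posterior, and it makes the error duration stochastically smaller at every time. It does not depend on the penalties.

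(2) We establish global optimality (Theorem~\ref{thm:main}). For arbitrary non-decreasing penalties, the optimum over all sensors and all receivers is attained by at most two stationary switching strategies, combined by a simple mixture or by time-sharing. For penalties satisfying a summability condition, the theorem also covers fixed estimators with a steady state, and the exact MAP receiver with randomized thresholds and designer-resolved ties. The optimal cost can be attained without shared randomness.

(3) We sharpen the fixed-estimator result (Theorems~\ref{thm:finite} and~\ref{thm:fixed}). If the estimator has a single steady-state value and the channel is lossy, the summability condition is necessary and sufficient for finite cost. Under it, an optimal policy has finitely many thresholds, at most one of which is randomized.

(4) We solve examples in which adapting the receiver reduces the cost by an arbitrarily large factor. They also show that time-sharing, and randomized thresholds for the exact MAP receiver, cannot be removed from Theorem~\ref{thm:main}.

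Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} formulates the problem. Section~\ref{sec:results} contains the structural results. Examples follow in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
The age of incorrect information~\cite{maatouk} charges the time elapsed since the estimate was last correct. The metric used here, introduced in~\cite{luocost}, restarts whenever the type of error changes. Push-based studies of such metrics, including the recent semi-Markov approach of~\cite{cosandalpush}, commonly fix the zero-order hold (ZOH) estimator. MAP and other age-dependent estimators have been analyzed in pull-based systems~\cite{cosandalpull,zanni,liyanaarachchi}, where the absence of a packet says nothing about the source.

Joint design of the sensor and the estimator is well understood for instantaneous distortion under symmetry and unimodality conditions, where majorization arguments apply~\cite{hajek,lipsa,nayyar,chakravorty}. For general finite sources, Talli \emph{et al.}~\cite{talli} treat a discounted problem with instantaneous rewards and a price per transmission. They reduce the receiver's information to the last delivered value and its age (see also~\cite{hajek}), and they give an exponential-time approximation algorithm. Our description of a strategy by plans selected from shared data follows the common information approach~\cite{common}. Treating the MAP rule as a constraint on the sender is borrowed from Bayesian persuasion~\cite{kamenica}. Persuasion through the timing of updates is studied in~\cite{gundogan}.

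Randomization at a single state is classical for CMDPs with one constraint~\cite{beutler,sennott}, as is the use of occupation measures~\cite{altman}. The closed-form mixture coefficient appears in~\cite{source} and, for finite unichain models, in~\cite{pareto}. An initial random choice among deterministic policies is used for finite scheduling models in~\cite{sun}. We use these ideas in the last step of our argument.

The present work goes beyond~\cite{source,pareto} in three respects. First, the receiver may depend on the sensor's policy, or be chosen together with it. Second, the switching structure is obtained by a comparison of distributions, in the spirit of the complete class theorem of Karlin and Rubin~\cite{karlin}. It needs no Bellman equation and remains valid under the MAP constraint. Third, neither the age nor the penalties are truncated, and no recurrence is assumed. Long silent periods may then occupy a positive fraction of time, and we identify their cost.

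\section{System Model and Problem Formulation}\label{sec:model}
\subsection{System Model}
The source $\{X_t\}$ is an irreducible and aperiodic Markov chain on a finite set $\X$ with $|\X|\geq2$. Its transition matrix is $M$ and its stationary distribution is $\mu$. In slot $t\geq1$ the sensor chooses $U_t\in\{0,1\}$. The channel states $H_t\in\{0,1\}$ are i.i.d.\ and independent of the source, with $\Pr[H_t=1]=p_s\in(0,1]$ and $p_f=1-p_s$. If $U_tH_t=1$, then $Y_t=X_t$ and we speak of a \emph{delivery}. Otherwise $Y_t$ is the erasure symbol $\mathcal{E}$. The initial state is fixed and counts as delivered, so $Y_0=X_0$. We write $Z_t$ for the last value delivered up to time $t$, and $\Theta_t$ for its age of information (AoI).

Both ends may share a uniform random variable $W$ that is independent of the source and the channel. The \emph{common information} is $K_t=(W,Y_{0:t})$. A transmission policy $\pi$ selects $U_t$ from $(K_{t-1},X_{0:t},U_{1:t-1})$ and private randomness. An estimator outputs $\hat X_t=g_t(K_t)\in\X$. The pair $\sigma=(\pi,g)$ is a \emph{strategy}. We distinguish three receivers.
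\begin{itemize}
\item The \emph{optimized} receiver may use any estimator.
\item The \emph{Bayesian} receiver must satisfy $\hat X_t\in\argmax_x\Pr^\pi[X_t=x\mid K_t]$ almost surely. The designer resolves ties.
\item A \emph{prescribed} receiver outputs $g(Z_t,\Theta_t)$ for a given table $g$ with $g(z,0)=z$.
\end{itemize}
The receiver of~\cite{source} is introduced by the Bayesian rule, but it is analyzed as the prescribed table
\begin{equation}
g^\circ(z,\theta)\in\argmax_x M^\theta_{z,x}.\label{eq:table}
\end{equation}
This table is a Bayesian estimator when transmissions do not depend on the source. In general it is not.

\subsection{Performance Measure}
The error holding time $\Delta_t$ is zero if $X_t=\hat X_t$. Otherwise it is the number of consecutive slots, ending at $t$, in which the pair of source state and estimate has been equal to $(X_t,\hat X_t)$. The cost in slot $t$ is $c_t=\rho_{X_t,\hat X_t}(\Delta_t)$. The functions $\rho_{i,j}$ are finite and non-decreasing, with $\rho_{i,j}(0)=0$. Put $R_m=\max_{i\neq j}\rho_{i,j}(m)$. The average cost and the transmission frequency are
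\begin{equation}
\J(\sigma)=\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\E[c_t],\qquad
F(\sigma)=\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\E[U_t].
\end{equation}
We always take $\hat X_t=X_t$ at a delivery. This is automatic for Bayesian and prescribed receivers. For the optimized receiver, correcting the estimate in delivery slots alters no transmission and lengthens no run of errors, so nothing is lost.

\subsection{Problem Formulation}
For each of the three receivers and each $F_{\max}\in(0,1)$, the problem is
\begin{equation}
\J^*=\inf\{\J(\sigma):F(\sigma)\leq F_{\max}\},\label{eq:problem}
\end{equation}
where $\sigma$ ranges over all strategies allowed for that receiver. Strategies that meet the constraint are called feasible.

\section{Structural Results}\label{sec:results}
We begin with conditions for finite cost. We then show that switching policies dominate all others, and finally we reduce the optimum to two stationary strategies.

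\subsection{Existence of a Strategy with Finite Cost}
The optimized receiver needs no assumption. The other two need the following.

\begin{assumption}[prescribed receiver only]\label{as:steady}
There is an integer $\ell\geq1$ such that $g(z,\theta)=g(z,\ell)$ for all $z$ and all $\theta\geq\ell$.
\end{assumption}

This steady-state property is also used in~\cite[App.~A]{source}. It holds for ZOH, and for $g^\circ$ whenever $\mu$ has a unique maximizer. Define the set of long-run estimates by
\[
\G=\{g(z,\ell):z\in\X\}\ \text{(prescribed)},\qquad \G=\argmax_x\mu(x)\ \text{(Bayesian)},\qquad \G=\X\ \text{(optimized)}.
\]
For the Bayesian receiver, fix $\ell\geq1$ and $\eta>0$ such that
\begin{equation}
M^\theta_{x,j}\geq M^\theta_{x,y}+\eta\qquad\text{for all }\theta\geq\ell,\ x\in\X,\ j\in\G,\ y\notin\G.\label{eq:gap}
\end{equation}
For the other receivers put $\eta=1$, and for the optimized receiver put $\ell=1$.

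\begin{assumption}[prescribed and Bayesian receivers only]\label{as:sum}
For all $j\in\G$ and $i\neq j$,
\[
\sum_{\delta\geq1}(p_fM_{i,i})^\delta\rho_{i,j}(\delta)<\infty .
\]
\end{assumption}

The condition in~\cite{source} is $\lim_\delta\rho_{i,j}(\delta+1)/\rho_{i,j}(\delta)<1/(p_fM_{i,i})$ for all $i\neq j$. It implies Assumption~\ref{as:sum}, which requires no limit and places no restriction on $\rho_{i,j}$ for $j\notin\G$.

\begin{theorem}\label{thm:finite}
For every $F_{\max}\in(0,1)$:
\begin{enumerate}
\item[i.] The optimized receiver has $\J^*\leq R_1$.
\item[ii.] The Bayesian receiver under Assumption~\ref{as:sum}, and a prescribed receiver under Assumptions~\ref{as:steady} and~\ref{as:sum}, have $\J^*<\infty$.
\item[iii.] For a prescribed receiver satisfying Assumption~\ref{as:steady} with $|\G|=1$, Assumption~\ref{as:sum} is also necessary for $\J^*<\infty$.
\end{enumerate}
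\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:finite}.
\end{IEEEproof}

\subsection{Sufficiency of Switching Policies}
The \emph{pending estimate} $\tilde X_t=g_t(K_{t-1},\mathcal E)$ is the output that an erasure in slot $t$ would produce. The corresponding \emph{pending holding time} is
\begin{equation}
D_t=\begin{cases}0,&X_t=\tilde X_t,\\
\Delta_{t-1}+1,&X_t\neq\tilde X_t,\ (X_t,\tilde X_t)=(X_{t-1},\hat X_{t-1}),\\
1,&\text{otherwise}.\end{cases}\label{eq:pending}
\end{equation}
The sensor knows $D_t$ before it acts, and $\Delta_t=D_t\mathds 1\{Y_t=\mathcal E\}$.

\begin{definition}\label{def:switching}
A policy is \emph{switching} if in slot $t$ it transmits, using a fresh private coin, with probability
\[
q_h(D_t)=\min\{1,(D_t+1-h)^+\},
\]
where the threshold $h\in[0,\infty]$ is a function of $(t,K_{t-1},X_t)$. A threshold in $\{0,1,\ldots\}\cup\{\infty\}$ is called \emph{integral}.
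\end{definition}

An integral threshold triggers transmission exactly when $D_t\geq h$. Any other threshold acts as if it were rounded down with probability $\lceil h\rceil-h$ and up otherwise. Unlike~\cite{source}, we compare the threshold with $D_t$ instead of $\Delta_{t-1}$, since $\Delta_{t-1}$ does not record whether the source has just moved. We also let thresholds depend on more than the error, and we allow transmission while the estimate is correct. Proposition~\ref{prop:refresh} shows that the last freedom is needed even for $g^\circ$.

\begin{theorem}\label{thm:dominance}
For every strategy $(\pi,g)$ there is a switching policy $\pi'$, not depending on the penalties, such that for every $t$:
\begin{enumerate}
\item[i.] $(K_t,X_t,U_t)$ has the same distribution under $(\pi',g)$ and $(\pi,g)$;
\item[ii.] given $(K_t,X_t)$, the holding time $\Delta_t$ is stochastically no larger under $(\pi',g)$ than under $(\pi,g)$.
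\end{enumerate}
In particular, $F(\pi',g)=F(\pi,g)$ and $\J(\pi',g)\leq\J(\pi,g)$. If $g$ is Bayesian for $\pi$, then it is Bayesian for $\pi'$.
\end{theorem}
\begin{IEEEproof}
Condition on $W$, so that $K_t$ takes finitely many values. Under $\pi$, let
\[
G_t(k,x,d)=\Pr[K_{t-1}=k,X_t=x,D_t\geq d],\qquad u_t(k,x)=\Pr[K_{t-1}=k,X_t=x,U_t=1].
\]
Primes denote the same quantities under $\pi'$. We construct $\pi'$ slot by slot, maintaining $G'_t\leq G_t$ with equality at $d=0$. This holds at $t=1$.

Fix $(k,x)$ and drop it from the notation. As $h$ runs from $0$ to $\infty$, the mass $u'_t$ falls continuously from $G'_t(0)=G_t(0)$ to $0$. Choose the smallest $h$ with $u'_t=u_t$; this choice is measurable in $W$. Under $\pi$, the transmitted mass within $\{D_t\geq d\}$ is at most $\min\{G_t(d),u_t\}$. Under $\pi'$ it is exactly $\min\{G'_t(d),u_t\}$, since the largest values of $D_t$ are served first. As $H_t$ is independent of the decision and of the past,
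\begin{equation}
\Pr[K_t=(k,\mathcal E),X_t=x,\Delta_t\geq d]\geq f_{u_t}(G_t(d)),\qquad f_u(v):=v-p_s\min\{v,u\},\label{eq:tail}
\end{equation}
with equality at $d=0$. Under $\pi'$ the same probability equals $f_{u_t}(G'_t(d))$, and $f_u$ is non-decreasing. Deliveries have mass $p_su_t$ and $\Delta_t=0$ under both policies. This proves (i) and (ii) at time $t$.

Given the past, $X_{t+1}$ has distribution $M_{X_t,\cdot}$. For fixed $(K_t,X_t,X_{t+1})$, formula~\eqref{eq:pending} makes $D_{t+1}$ a non-decreasing function of $\Delta_t$. Hence $G'_{t+1}\leq G_{t+1}$, with equality at $d=0$. The remaining claims follow from (i), (ii) and the monotonicity of $\rho_{i,j}$.
\end{IEEEproof}

\subsection{Structure of Optimal Strategies}
A \emph{cycle} starts at a delivery and ends just before the next one. A \emph{plan} $a$ for a cycle consists of a starting value $z$, pending estimates $(\hat x_\theta)_{\theta\geq1}$ and thresholds $(h_\theta(x))_{\theta\geq1,x\in\X}$. Here the age $\theta$ counts the slots since the start of the cycle. For a given plan, define:
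\begin{itemize}
\item $b_\theta(x)$, the probability that no delivery occurs at ages $1,\ldots,\theta$ and the source is in $x$ at age $\theta$;
\item $s_\theta=\sum_xb_\theta(x)$, the probability that no delivery occurs at these ages;
\item $\bar c_\theta$, the expectation of the cost at age $\theta$ multiplied by the indicator of this event;
\item $e_\theta(y)$, the probability that the next delivery occurs at age $\theta$ and carries $y$.
\end{itemize}
The mean length, the mean cost and the exit probabilities of the cycle are
\[
T(a)=\sum_{\theta\geq0}s_\theta,\qquad C(a)=\sum_{\theta\geq1}\bar c_\theta,\qquad P_a(y)=\sum_{\theta\geq1}e_\theta(y).
\]
Every plan is \emph{admissible} for the optimized receiver. A prescribed receiver requires $\hat x_\theta=g(z,\theta)$ for all $\theta$. The Bayesian receiver requires $b_\theta(\hat x_\theta)\geq b_\theta(x)$ for all $\theta$ and $x$, since its posterior is $b_\theta/s_\theta$. The functions $b_\theta,s_\theta,\bar c_\theta,e_\theta$ are continuous in the product topology. Thus the admissible plans form a compact metrizable space $\A$. Let $\A_z$ be the set of those that start from $z$.

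\begin{definition}
A \emph{stationary switching strategy} assigns one plan in $\A_z$ to each $z$ and follows it after every delivery of $z$. It is \emph{regenerative} if its plans have finite $T$ and $C$ and the chain of delivered values has a single recurrent class $\mathbb S(\sigma)$. It is \emph{silent} if the expected total number of transmissions is finite. In that case $\mathbb S(\sigma)=\emptyset$.
\end{definition}

Under such a strategy the estimate depends only on $(Z_t,\Theta_t)$, and the threshold depends only on $(X_t,Z_{t-1},\Theta_{t-1})$. We can now state the main result.

\begin{theorem}\label{thm:main}
Consider the optimized receiver with arbitrary penalties, the Bayesian receiver under Assumption~\ref{as:sum}, or a prescribed receiver under Assumptions~\ref{as:steady} and~\ref{as:sum}. For every $F_{\max}\in(0,1)$, the infimum in~\eqref{eq:problem} is attained in one of the following forms.
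\begin{enumerate}
\item[i.] \emph{Single strategy.} One stationary switching strategy, regenerative or silent, is used.
\item[ii.] \emph{Simple mixture.} Two regenerative strategies $\sigma^-,\sigma^+$ have the same plans except at one value $z_0\in\mathbb S(\sigma^-)\cap\mathbb S(\sigma^+)$. At each delivery of $z_0$, a fresh shared coin selects $\sigma^-$ with probability $\alpha$, and $\sigma^+$ otherwise.
\item[iii.] \emph{Time-sharing.} The strategy $\sigma^-$ is regenerative, $\sigma^+$ is regenerative or silent, and $\mathbb S(\sigma^-)\cap\mathbb S(\sigma^+)=\emptyset$. One shared coin at time $0$ selects $\sigma^-$ with probability $\beta$, and $\sigma^+$ otherwise.
\end{enumerate}
In (ii) and (iii), we have $F(\sigma^+)<F_{\max}<F(\sigma^-)$ and $\J^*=\beta\J(\sigma^-)+(1-\beta)\J(\sigma^+)$. The coefficients are
\begin{equation}
\beta=\frac{F_{\max}-F(\sigma^+)}{F(\sigma^-)-F(\sigma^+)},\qquad
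\alpha=\frac{\beta\nu^-}{\beta\nu^-+(1-\beta)\nu^+},\label{eq:coeff}
\end{equation}
where, in (ii), $\nu^\pm$ is the long-run frequency of deliveries of $z_0$ under $\sigma^\pm$. For optimized and prescribed receivers, all thresholds can be taken integral.
\end{theorem}

The two lemmas below hold under the hypotheses of the theorem. The first identifies a cost rate $\J_0$ for silence. It bounds the cost of long cycles from below, uniformly over plans, even though the sensor may be signaling throughout such a cycle.

\begin{lemma}\label{lem:silence}
There is a number $\J_0\in[0,\infty]$ with the following properties.
\begin{enumerate}
\item[i.] For each $\kappa\in[0,\J_0)$, there are an integer $m\geq1$ and $B<\infty$ such that, for all plans in $\A$ and all $\theta\geq0$,
\begin{equation}
\sum_{k=1}^m\bar c_{\theta+k}\geq m\kappa s_\theta-B(s_\theta-s_{\theta+m}).\label{eq:window}
\end{equation}
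\item[ii.] If $\J_0<\infty$, some silent strategy has cost at most $\J_0$. For optimized and prescribed receivers its thresholds are integral.
\end{enumerate}
\end{lemma}

A \emph{flow} is a pair $(\nu,w)$, where $\nu$ is a finite measure on $\A$ and $w\geq0$, such that
\begin{equation}
\nu(\A_y)=\int P_a(y)\,\nu(da)\quad(y\in\X),\qquad \int T\,d\nu+w=1.\label{eq:flow}
\end{equation}
Its cost is $\int C\,d\nu+w\J_0$, with $0\cdot\infty=0$, and its frequency is $\nu(\A)/p_s$. The measure $\nu$ gives the rates at which plans are started, and $w$ is the fraction of time spent at unboundedly large ages.

\begin{lemma}\label{lem:flow}
There is a flow with frequency at most $F_{\max}$ and cost at most $\J^*$.
\end{lemma}

The lemmas are proved in Appendices~\ref{app:silence} and~\ref{app:flow}. We also need a \emph{default plan}, which transmits in every slot. It uses $g$ for a prescribed receiver, $g^\circ$ for the Bayesian receiver, and two alternating estimates for the optimized receiver. By Appendix~\ref{app:finite}, it is admissible and has finite $T$ and $C$. Started from $z$, it satisfies $P_a(y)\geq p_sM_{z,y}$. Hence default plans lead from any value to any other.

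\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: Finitely many plans.} Take the flow of Lemma~\ref{lem:flow}. Since $\J^*<\infty$, both $T$ and $C$ are integrable. For optimized and prescribed receivers, round all thresholds of a plan independently in advance, as described after Definition~\ref{def:switching}. Each threshold is consulted at most once per cycle, so the distribution of the cycle does not change. For these receivers we may therefore assume that $\nu$ is carried by plans with integral thresholds.

We use Richter's theorem~\cite{richter,bayer}: given finitely many integrable functions on a finite measure space, some nonnegative measure on finitely many points of any given set of full measure assigns them the same integrals. Apply it to $T$, $C$, the indicators of the sets $\A_y$, and the functions $a\mapsto P_a(y)$. We obtain a flow on finitely many plans, each with finite $T$ and $C$, that has the same cost and frequency.

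Now minimize the cost over all flows on these plans with frequency at most $F_{\max}$, fixing $w=0$ if $\J_0=\infty$. This is a linear program on a nonempty polytope. Let $v=(\nu,w)$ be an optimal vertex. Its cost is at most $\J^*$.

\emph{Step 2: The support of the vertex.} Let $\mathbb S=\{z:\nu(\A_z)>0\}$, and suppose that $\nu$ charges $|\mathbb S|+j$ plans, where $j\geq0$. By~\eqref{eq:flow}, these plans lead only to $\mathbb S$. Averaging them with weights proportional to $\nu$ gives a transition matrix on $\mathbb S$ with a strictly positive invariant vector. Hence $\mathbb S$ is a union of $k\geq0$ closed communicating classes.

Restrict the constraints to the positive coordinates of $v$. The balance equations for $y\notin\mathbb S$ are then void, and those within each class sum to zero. Together with the normalization and the budget, the constraints have rank at most $|\mathbb S|-k+2$. At a vertex, the number of positive coordinates cannot exceed this rank. Therefore
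\begin{equation}
j+k+\mathds 1\{w>0\}\leq2.\label{eq:count}
\end{equation}

\emph{Step 3: Realization.} Consider one class. At each of its values, draw a plan with probabilities proportional to $\nu$, and use default plans outside the class. The class is then the only recurrent one. By the renewal--reward theorem, the cost and frequency of this strategy are those of the flow obtained by restricting $\nu$ to the class and normalizing it, with $w=0$. The flow $(0,1)$ is realized, at no greater cost, by Lemma~\ref{lem:silence}.ii. Inequality~\eqref{eq:count} leaves three cases.
\begin{itemize}
\item If $k=0$, or if $k=1$ and $j=w=0$, then $v$ is realized in form (i).
\item If $k=2$, or if $k=1$ and $w>0$, then $j=0$. The vertex is a proper convex combination of the flows of two strategies with disjoint recurrent classes. It is realized in form (iii).
\item If $k=j=1$, then $w=0$ and exactly one value $z_0$ has two plans. Keeping one of them at a time defines $\sigma^-$ and $\sigma^+$. Every value leads to $z_0$ without using the plan at $z_0$. So both strategies are regenerative, and $z_0$ is recurrent under both. The vertex is realized in form (ii).
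\end{itemize}
Each resulting strategy is feasible and costs at most $\J^*$, so it is optimal.

\emph{Step 4: Coefficients.} In form (ii) we use the regeneration computation of~\cite{source}. The mean time between deliveries of $z_0$ under $\sigma^\pm$ is $1/\nu^\pm$. Thus a coin of bias $\alpha$ spends the fraction
\begin{equation}
\beta=\frac{\alpha/\nu^-}{\alpha/\nu^-+(1-\alpha)/\nu^+}\label{eq:regen}
\end{equation}
of time under $\sigma^-$. In both (ii) and (iii) we therefore have $v=\beta v^-+(1-\beta)v^+$ with $0<\beta<1$, where $v^-\neq v^+$ are the flows of the two strategies. If the budget were slack, or if $v^-$ and $v^+$ had equal frequencies, then $v$ could be moved both ways along this segment and would not be a vertex. Label the strategies so that $\sigma^-$ has the larger frequency. The tight budget gives $\beta$ in~\eqref{eq:coeff}, and solving~\eqref{eq:regen} gives $\alpha$.

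Finally, $\beta\J(\sigma^-)+(1-\beta)\J(\sigma^+)$ is at most the cost of $v$. It is at least $\J^*$, because choosing between the two strategies by an initial coin of bias $\beta$ is feasible. Hence it equals $\J^*$.
\end{IEEEproof}

The shared coin can be extracted from the delivered values themselves.

\begin{corollary}\label{cor:nocoin}
Under the hypotheses of Theorem~\ref{thm:main}, some optimal strategy does not use $W$. For optimized and prescribed receivers, some optimal strategy uses no randomization at all.
\end{corollary}
\begin{IEEEproof}
Only forms (ii) and (iii) need attention. Begin with default plans. The delivered values form an irreducible aperiodic chain with at least two states. Its excursions from $X_0$ are therefore i.i.d.\ and not deterministic. Fix a property of excursions that has probability in $(0,1)$, and apply von Neumann's device: examine the excursions in pairs, and when exactly one member has the property, record which one. This produces independent fair bits. Comparing them with the binary digits of $\beta$ until the first difference yields a coin of bias $\beta$ that both ends know.

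The number of excursions used is a stopping time with finite mean. By Wald's identity, this phase has finite expected length and cost. It ends at a delivery of $X_0$, after which we run $\sigma^-$ or $\sigma^+$ according to the coin. The frequency is at most $F_{\max}$, and the cost is at most $\beta\J(\sigma^-)+(1-\beta)\J(\sigma^+)=\J^*$.
\end{IEEEproof}

For a prescribed receiver with one steady-state value and a lossy channel, time-sharing is never needed and the policy has a finite description. Let $\Xi_t=(Z_{t-1},\Theta_{t-1}+1)$ if $\Theta_{t-1}+1<\ell$, and let $\Xi_t=*$ otherwise.

\begin{theorem}\label{thm:fixed}
Let the receiver be prescribed, let Assumption~\ref{as:steady} hold with $|\G|=1$, and let $p_f>0$. Suppose that $\J^*<\infty$, or equivalently that Assumption~\ref{as:sum} holds. Then some switching policy with thresholds $h(\Xi_t,X_t)$ is optimal, and at most one of these finitely many thresholds is not integral.

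If there is such a threshold, the policy randomizes at one value $i_0$ of $(\Xi_t,X_t,D_t)$ between two deterministic switching policies. Their thresholds differ in one entry, by one. The coefficient is given by~\eqref{eq:coeff}, with $\nu^\pm$ the stationary probabilities of $i_0$ under the two policies.
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:fixed}.
\end{IEEEproof}

Suppose that $g=g^\circ$, that $\mu$ has a unique maximizer and that $p_f>0$. Then Theorem~\ref{thm:fixed} gives the simple mixture of~\cite[Thm.~3]{source}, in the sense of Definition~\ref{def:switching}, for all penalties under which the problem has finite cost.

\section{Examples}\label{sec:examples}
\subsection{Gain from Joint Design and the Need for Time-Sharing}
We first solve the symmetric, non-prioritized system of~\cite[Cor.~2]{source} over a reliable channel. Here $g^\circ$ is the ZOH estimator.

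\begin{proposition}\label{prop:symmetric}
Let $n=|\X|$ and $M=r\mathbf I+(1-r)\mathbf 1\mathbf 1^\top/n$ with $0<r<1$. Let $p_s=1$ and $\rho_{i,j}=\rho$ with $\rho(2)>\rho(1)>0$. Put $\chi=(1-r)(1-1/n)$ and $F_c=\chi(1-\chi)^2$. The optimized receiver has
\begin{equation}
\J^*=\rho(1)\Big(1-\frac1n-\frac{F_{\max}}{1-r}\Big)^+.\label{eq:closed}
\end{equation}
If $F_{\max}<F_c$, no strategy of form (i) or (ii) in Theorem~\ref{thm:main} attains~\eqref{eq:closed}. Moreover, every feasible policy for the table $g^\circ$ then costs at least $\rho(2)(F_c-F_{\max})/2$.
\end{proposition}
\begin{IEEEproof}
Let $\psi_t=\E[\max_x\Pr[X_t=x\mid K_t]]$. The best guess of $X_t$ from $K_{t-1}$ is correct with probability $r\psi_{t-1}+(1-r)/n$. Hence every estimator satisfies
\begin{equation}
\Pr[\hat X_t=X_t]=\E[U_t]+\Pr[X_t=\tilde X_t,U_t=0]\leq\E[U_t]+r\psi_{t-1}+\frac{1-r}{n}.\label{eq:guess}
\end{equation}
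Applying this to a MAP estimator and averaging shows that the upper average of $\psi_t$ is at most $1/n+F/(1-r)$. Every error costs at least $\rho(1)$, so~\eqref{eq:closed} is a lower bound. Reporting every change of the source has frequency $\chi$ and cost $0$. Never transmitting and alternating between two estimates costs $\rho(1)(1-1/n)$. Time-sharing between these strategies attains~\eqref{eq:closed}.

Next consider ZOH. The pattern $X_{t-3}=X_{t-2}\neq X_{t-1}=X_t$ has probability $F_c$. When it occurs, either there is a delivery at $t-1$ or $t$, or one of $\Delta_{t-2},\Delta_t$ is at least $2$. The pattern cannot end in two consecutive slots. So the upper frequency $\zeta$ of slots with $\Delta_t\geq2$ satisfies
\begin{equation}
F+2\zeta\geq F_c.\label{eq:pattern}
\end{equation}
This proves the bound for $g^\circ$.

Finally let $F_{\max}<F_c$. A silent strategy costs at least $\rho(1)(1-1/n)$ and is not optimal. Suppose that a regenerative strategy or a simple mixture is optimal. Then $\zeta=0$, and~\eqref{eq:guess} is tight on average. Every reachable age of a recurrent plan has positive frequency. At each such age, $\tilde X_t$ must therefore maximize $\Pr[X_t=\cdot\mid K_{t-1}]$, and the value $\tilde X_t$ must not be transmitted. Multiplication by $M$ preserves a unique maximizer of a belief, and so does removing mass from the other states. By induction on the age, the pending estimate is always the last delivered value. Then~\eqref{eq:pattern} gives $F\geq F_c$, a contradiction.
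\end{IEEEproof}

Thus, for $F_{\max}<F_c$, the ratio of the optimum for $g^\circ$ to the global optimum is unbounded as $\rho(2)/\rho(1)\to\infty$.

\subsection{Gain from the Exact Posterior}
\begin{proposition}\label{prop:bayes}
Let the source be i.i.d.\ on $\{0,1\}$ with $\mu=(3/5,2/5)$. Let $p_s=1$ and $F_{\max}=1/5$, and let $\rho_{0,1}(\delta)=1$ and $\rho_{1,0}(\delta)=\Lambda\geq3$ for $\delta\geq1$. The optimal cost is $\Lambda/5$ for the table $g^\circ$ and $2/5$ for the Bayesian receiver. For the latter, no optimal strategy of the forms in Theorem~\ref{thm:main} has only integral thresholds.
\end{proposition}
\begin{IEEEproof}
Condition on $K_{t-1}$, and let $u$ be the transmission probability. If $\tilde X_t=0$, the cost is at least $\Lambda(2/5-u)^+$, with equality when only state $1$ is transmitted. This settles $g^\circ$, and the bound exceeds $1-3u$ by at least $1/5$. If $\tilde X_t=1$, the MAP condition forces $u\geq1/5$. The cost is then at least $3/5-u\geq1-3u$, with equality only if $u=1/5$. Hence $\J+3F\geq1$ and $\J^*\geq2/5$. Transmitting only state $0$, with probability $1/3$, and outputting $1$ after an erasure attains this value.

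At age $1$, $D_t$ is a function of $X_t$, so integral thresholds give $u\in\{0,2/5,3/5,1\}$. A regenerative strategy with integral thresholds therefore has $\J+3F>1$. So does a silent strategy, since it has $\tilde X_t=1$ with frequency zero. No combination of such strategies is optimal.
\end{IEEEproof}

\subsection{Transmitting While the Estimate Is Correct}
The switching policies of~\cite[Sec.~IV-B]{source} stay idle whenever the source agrees with the estimate. This restriction can lose optimality, already for the positively correlated binary chain used there as an illustration.

\begin{proposition}\label{prop:refresh}
Let $\X=\{0,1\}$, $M_{0,0}=0.8$, $M_{1,1}=0.7$ and $0<p_s<1$. Let every error cost $1$, and let the receiver use $g^\circ$. If $F_{\max}$ is close enough to $1$, no policy that stays idle whenever $X_t=\hat X_{t-1}=\tilde X_t$ is optimal.
\end{proposition}
\begin{IEEEproof}
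We have $M^\theta_{1,1}=0.4+0.6\cdot2^{-\theta}$. So $g^\circ(1,\theta)=1$ exactly when $\theta\leq2$, while $g^\circ(0,\theta)=0$ always. Let $\pi_1$ transmit unless $X_t=Z_{t-1}=0$. Its frequency is below $1$. Its estimate is $g^\circ(X_\tau,t-\tau)$, where $\tau$ is the last slot up to $t$ with $H_\tau=1$, or $0$ if there is none.

Under any policy, $\hat X_t$ is determined by $(H_{1:t},X_{0:\tau},U_{1:\tau})$. Given these variables, $X_t$ has distribution $M^{t-\tau}_{X_\tau,\cdot}$, so the estimate of $\pi_1$ minimizes the conditional error probability. If $t=\tau+2$, $X_\tau=1$ and $U_\tau=0$, then $\hat X_t=0$, and this probability is $0.55$ instead of $0.45$. Write $a_t=\Pr[X_t=1,U_t=0]$. The excess cost over $\pi_1$ in slot $t+2$ is thus at least $0.1\,p_sp_f^2a_t$.

A policy of the stated kind stays idle in state $1$ immediately after delivering $1$. Hence $a_t\geq0.7p_s(\Pr[X_{t-1}=1]-a_{t-1})$, and the lower average of $a_t$ is positive.
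\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
For finite ergodic sources and i.i.d.\ erasure channels with feedback, switching policies remain optimal when the receiver is designed together with the sensor. At most two stationary strategies are needed, whatever the growth of the penalties. They are combined by a simple mixture or by time-sharing. Under a summability condition, the same holds for fixed estimators with a steady state, and for the exact MAP receiver with randomized thresholds and designer-resolved ties. The results are structural. For optimized and Bayesian receivers a plan is an infinite sequence, and we leave open how to compute optimal plans efficiently.

\appendices
\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}
\textit{Part (i):} If the estimate alternates between two values, then $\Delta_t\leq1$. Never transmitting therefore costs at most $R_1$. Likewise, the default plan of the optimized receiver has $T=1/p_s$ and $C\leq R_1/p_s$.

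\textit{Part (ii):} After each delivery, stay idle for $L$ slots and then transmit until the next delivery. The frequency is $1/(1+p_sL)$, which is feasible for large $L$. The schedule does not depend on the source, so $g^\circ$ is a Bayesian estimator for it. By Assumption~\ref{as:steady} or by~\eqref{eq:gap}, an estimate outside $\G$ occurs only at ages below $\ell$. An error $(i,j)$ of duration $\delta$ requires the source to stay in $i$ for $\delta$ slots. With $0^0=1$, this gives
\[
\bar c_\theta\leq p_f^{(\theta-L)^+}\Big(R_\ell+\sum_{j\in\G}\sum_{i\neq j}\sum_{\delta=1}^{\theta}M_{i,i}^{\delta-1}\rho_{i,j}(\delta)\Big).
\]
For $\delta>L$ we have $\sum_{\theta\geq\delta}p_f^{\theta-L}=p_f^{\delta-L}/p_s$. So Assumption~\ref{as:sum} gives $C<\infty$, and the average cost is finite. The case $L=0$ is the default plan.

\textit{Part (iii):} Let $\G=\{j\}$, and suppose that the series diverges for some $i\neq j$. Then $p_fM_{i,i}>0$. Consider the event that the source enters $i$ at time $t-\delta+1$ and stays there until $t$, while $H_s=0$ in the last $\ell+\delta$ slots. Under every policy, $\Delta_t=\delta$ and $c_t=\rho_{i,j}(\delta)$ on this event. The events are disjoint for different $\delta$, so Fatou's lemma gives
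\[
\liminf_{t\to\infty}\E[c_t]\geq\sum_{\delta\geq1}\mu(i)(1-M_{i,i})M_{i,i}^{\delta-1}p_f^{\ell+\delta}\rho_{i,j}(\delta)=\infty .
\]

\section{Proof of Lemma~\ref{lem:silence}}\label{app:silence}
For optimized and Bayesian receivers, call every word over $\G$ \emph{quiet}. For a prescribed receiver, only the constant words over $\G$ are quiet. Let $\gamma_m$ be the least expected total cost of outputting a quiet word of length $m$, with no deliveries and with the holding time started from zero. The minimum is taken over the word and over the source state in the preceding slot. Define
\[
\J_0=\limsup_{m\to\infty}\gamma_m/m .
\]

\textit{Part (i):} Choose $m>\ell$ with $\gamma_{m-\ell}\geq m\kappa$, and put $B=\max\{mR_m,m\kappa/\eta\}$. If $s_\theta-s_{\theta+m}\geq\eta s_\theta$, the right side of~\eqref{eq:window} is not positive. Assume therefore that $s_\theta-s_{\theta+m}<\eta s_\theta$.

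We claim that $\hat x_{\theta+\ell+1},\ldots,\hat x_{\theta+m}$ is quiet. This is clear for optimized and prescribed receivers. For the Bayesian receiver, let $\ell\leq k\leq m$. Then $b_{\theta+k}\leq b_\theta M^k$ componentwise, and the total difference is $s_\theta-s_{\theta+k}<\eta s_\theta$. For $j\in\G$ and $y\notin\G$, inequality~\eqref{eq:gap} yields
\[
b_{\theta+k}(j)>(b_\theta M^k)(j)-\eta s_\theta\geq(b_\theta M^k)(y)\geq b_{\theta+k}(y).
\]
Admissibility forces $\hat x_{\theta+k}\in\G$, which proves the claim.

Let $V$ be the cost that this word would incur along the actual source path if deliveries were ignored and the holding time were reset at age $\theta+\ell$. Then $0\leq V\leq mR_m$. Given no delivery up to age $\theta$, the Markov property shows that $V$ has mean at least $\gamma_{m-\ell}$. If there is no delivery up to age $\theta+m$, the actual cost at ages $\theta+1,\ldots,\theta+m$ is at least $V$. Hence
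\[
\sum_{k=1}^m\bar c_{\theta+k}\geq\gamma_{m-\ell}\,s_\theta-mR_m(s_\theta-s_{\theta+m}),
\]
and~\eqref{eq:window} follows.

\textit{Part (ii), all quiet words constant:} Suppose that there are no deliveries and that the estimate is eventually equal to $j$. For $i\neq j$, the probability $\Pr[X_t=i,\Delta_t=\delta]$ is at most $M_{i,i}^{\delta-1}$, and it converges to $\mu(i)(1-M_{i,i})M_{i,i}^{\delta-1}$. Thus $\E[c_t]$ tends to
\[
\Gamma_j=\sum_{i\neq j}\mu(i)(1-M_{i,i})\sum_{\delta\geq1}M_{i,i}^{\delta-1}\rho_{i,j}(\delta).
\]
This follows from dominated convergence if $\Gamma_j<\infty$, and from Fatou's lemma otherwise. Hence $\J_0=\min_{j\in\G}\Gamma_j$.

For a prescribed receiver, choose $z^*$ such that $g(z^*,\ell)$ attains this minimum. Use default plans until $z^*$ is delivered, which takes finite expected time and cost, and never transmit afterwards. For the Bayesian receiver with $|\G|=1$, never transmit and use $g^\circ$.

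\textit{Part (ii), optimized or Bayesian receiver with $|\G|\geq2$:} Alternating words show that $\gamma_m\leq mR_1$. We build an infinite quiet word from blocks indexed by $m=2,3,\ldots$. Take a word and an initial state $x$ that attain $\gamma_m$, and put $k=\lfloor\sqrt m\rfloor$. Rewrite the letters $k,k-1,\ldots,1$, in this order and within $\G$, so that each differs from its successor. If the first letter now equals the estimate that precedes the block, insert a different letter of $\G$ in front.

Each rewritten or inserted letter costs at most $R_1$. The holding time restarts at letter $k+1$. From there on, the cost depends only on the source path from that slot, and it is no larger than under the original word. Whatever precedes the block, the distribution of the source at that slot is at most $(1+o(1))M^{k+1}_{x,\cdot}$, because all rows of $M^{k+1}$ converge to the positive vector $\mu$. The expected cost of the block is therefore at most
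\[
(k+1)R_1+(1+o(1))\gamma_m\leq m\J_0+o(m).
\]
Block $m$ has length $m$ or $m+1$, which is negligible compared with the total length of the preceding blocks. So the infinite word has average cost at most $\J_0$. The optimized receiver outputs this word, and the sensor never transmits.

For the Bayesian receiver, the word must also consist of MAP estimates. After a delivery of $z$, stay idle and use $g^\circ$ at ages below $L$. Put $\omega_z=\min_xM^L_{z,x}/\mu(x)$. At age $L$, choose thresholds so that state $x$ is transmitted with probability
\[
\frac1{p_s}\Big(1-\frac{\omega_z\mu(x)}{M^L_{z,x}}\Big).
\]
For large $L$ we have $\omega_z>0$, and these numbers lie in $[0,1]$ for all $z$ and $x$. Then $b_L=\omega_z\mu$. If no delivery occurs, the posterior is exactly $\mu$, and it remains $\mu$ if the sensor stays idle afterwards. Every element of $\G$ is then a MAP estimate. The receiver outputs one of them at age $L$ and continues with the infinite word.

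Each cycle is the last one with probability at least $\min_z\omega_z>0$. Every other cycle has length $L$ and bounded cost. Hence this strategy is silent and costs at most $\J_0$.

\section{Proof of Lemma~\ref{lem:flow}}\label{app:flow}
Take feasible strategies $\sigma_i$ with $\J(\sigma_i)\to\J^*$. By Theorem~\ref{thm:dominance}, we may assume that they are switching. Choose horizons $N_i\to\infty$ over which the expected average cost is at most $\J^*+o(1)$ and the expected average of $U_t$ is at most $F_{\max}+o(1)$.

At a delivery time $t$, the common information $K_t$ determines the estimates and thresholds that will be used as long as erasures continue. These form a plan $A_t$. Given $K_t$, the cycle has the distribution specified by $A_t$, because $X_t$ is known, $\Delta_t=0$, and the sensor uses fresh coins. In particular, $A_t\in\A$ almost surely. Under $\sigma_i$, define
\[
\nu_i(\cdot)=\frac1{N_i}\sum_{t=0}^{N_i-1}\Pr[\Theta_t=0,\ A_t\in\cdot\,].
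\]
Its total mass is at most $p_sF_{\max}+o(1)$. Since $\A$ is compact, we may pass to a subsequence that converges weakly to some $\nu$ with $\nu(\A)\leq p_sF_{\max}$.

\textit{Flow equations:} Fix $\theta$ and $y$, and consider the expected averages over the horizon of
\[
\mathds 1\{\Theta_t=\theta\},\qquad c_t\mathds 1\{\Theta_t=\theta\},\qquad\mathds 1\{\Theta_{t-1}=\theta-1,\,Y_t=y\}.
\]
They equal the integrals of $s_\theta$, $\bar c_\theta$ and $e_\theta(y)$ against $\nu_i$, up to boundary terms. These terms are $O(1/N_i)$, since $\Delta_t\leq\Theta_t$. By continuity, the averages converge to the corresponding integrals against $\nu$. Consequently $w:=1-\int T\,d\nu$ is nonnegative. For each $L\geq1$, the limiting fraction of slots with $\Theta_t\geq L$ is at least $w$.

At most $N_i/L$ cycles longer than $L$ are completed within the horizon. Since $\A_y$ is both open and closed, counting the deliveries of $y$ gives
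\[
0\leq\nu(\A_y)-\int\sum_{\theta\leq L}e_\theta(y)\,d\nu\leq\frac1L .
\]
Letting $L\to\infty$ proves~\eqref{eq:flow}.

\textit{Cost:} The slots of age at most $L$ contribute $\int\sum_{\theta\leq L}\bar c_\theta\,d\nu$ to the limiting average cost. If $\J_0=0$, letting $L\to\infty$ finishes the proof. Otherwise fix $\kappa<\J_0$, $m$ and $B$ as in Lemma~\ref{lem:silence}.i. Apply~\eqref{eq:window} to $A_{t-\theta}$ on the event $\{\Theta_{t-\theta}=0\}$, take expectations, and sum over $L\leq\theta\leq t$. This gives
\[
\sum_{k=1}^m\E\big[c_{t+k}\mathds 1\{\Theta_{t+k}>L\}\big]\geq m\kappa\Pr[\Theta_t\geq L]-B\Pr\big[\Theta_t\geq L,\ \text{a delivery occurs in }(t,t+m]\big].
\]
Sum over $0\leq t\leq N_i-m$. On the left, each slot is counted at most $m$ times. In the last event, the first delivery after $t$ completes a cycle longer than $L$, and each such delivery is counted for at most $m$ values of $t$. So the last probabilities sum to at most $mN_i/L$. Dividing by $mN_i$ shows that the slots of age above $L$ contribute at least $\kappa w-B/L$ in the limit. Therefore
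\[
\J^*\geq\int\sum_{\theta\leq L}\bar c_\theta\,d\nu+\kappa w-\frac BL .
\]
Let $L\to\infty$ and then $\kappa\uparrow\J_0$ to obtain $\J^*\geq\int C\,d\nu+w\J_0$.

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
Let $\G=\{x^*\}$ and $S_t=(\Xi_t,X_t,D_t)$, restricted to the values that can occur. The variable $\Xi_t$ determines $\tilde X_t$, and $(\Xi_t,Y_t)$ determines $\Xi_{t+1}$. By~\eqref{eq:pending}, $\{S_t\}$ is a controlled Markov chain with one-step cost $(1-p_sU_t)\rho_{X_t,\tilde X_t}(D_t)$.

\textit{Stationary policies:} Choose $N\geq\ell$ with $M^N>0$. From any state, $N$ bad channel slots followed by a visit of the source to $x^*$ lead to $s^\circ=(*,x^*,0)$. The probability of this event is bounded away from zero. Hence each stationary policy has a unique invariant state--action distribution, its \emph{occupation measure}.

If this measure has finite cost, then its cost and frequency are those of the policy. By the renewal--reward theorem, it suffices to check that the expected cost of reaching $s^\circ$ is finite. The states with $\Xi\neq*$ are finite in number, so their cost is bounded. The first state visited with $\Xi=*$ has $D\leq\ell$, so it lies in a finite set. Every state with $\Xi=*$ can be reached from $s^\circ$ through bad channel slots. Since an excursion from $s^\circ$ has finite expected cost, so does the return from any such state.

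\textit{A switching optimizer:} Take policies and horizons as at the start of Appendix~\ref{app:flow}. The time averages of the distributions of $(S_t,U_t)$ are tight, because $\Pr[D_t\geq d]\leq(\max_iM_{i,i})^{d-1}$ for $d\geq1$. Any limit point $\varphi$ is invariant and has frequency at most $F_{\max}$. By Fatou's lemma, its cost is at most $\J^*$.

Let $G(\xi,x,d)$ and $u(\xi,x)$ be the $\varphi$-masses of $\{\Xi=\xi,X=x,D\geq d\}$ and $\{\Xi=\xi,X=x,U=1\}$. Consider a state distribution whose tail function $G'$ agrees with $G$ at $d=0$. Let $\Phi G'$ be the tail function one slot later, when thresholds are chosen to transmit the masses $u$. The proof of Theorem~\ref{thm:dominance}, with $\Xi_t$ in place of $K_{t-1}$, shows that $\Phi$ is monotone, preserves the values at $d=0$, and satisfies $\Phi G\leq G$.

Each value of $\Phi G'$ is an affine function of finitely many terms $f_{u(\xi,x)}(G'(\xi,x,d))$, so $\Phi$ is continuous under pointwise convergence. The iterates $\Phi^kG$ therefore decrease to a fixed point $G_\infty\leq G$. This is the tail function of the invariant distribution of a switching policy with thresholds $h(\xi,x)$. That policy has the frequency of $\varphi$ and, by~\eqref{eq:tail}, no larger cost. It is therefore optimal.

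\textit{Rounding:} Suppose that a stationary policy randomizes at a state $i$, and consider the two policies obtained by fixing the action there. If $i$ has zero stationary mass, all three policies have the same occupation measure. Otherwise $i$ is reached from $s^\circ$ without using the action at $i$, so it is recurrent under both new policies. Regeneration at $i$ then expresses the occupation measure as a combination of theirs, with the positive weights $\beta$ and $1-\beta$ of~\eqref{eq:regen}.

Apply this successively to the finitely many non-integral thresholds. The optimal occupation measure becomes a combination, with strictly positive weights, of the occupation measures of all roundings $\pi$ of $h$. In particular, all roundings have finite cost. If they are all feasible, one of them is optimal and we are done.

Otherwise, note that every combination of roundings is achievable by an initial coin. Our weights thus solve the linear program of minimizing the cost over these combinations subject to the budget. By complementary slackness, there is $\lambda\geq0$ such that
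\begin{equation}
\J(\pi)+\lambda\big(F(\pi)-F_{\max}\big)=\J^*\qquad\text{for every rounding }\pi.\label{eq:slack}
\end{equation}
At least one rounding is feasible. As in~\cite{beutler}, pass from an infeasible rounding to a feasible one by changing one threshold at a time. Two consecutive policies on this path satisfy $F(\pi^+)\leq F_{\max}<F(\pi^-)$. If $F(\pi^+)=F_{\max}$, then $\pi^+$ is optimal by~\eqref{eq:slack}.

In the remaining case, let $i_0$ be the one state at which the two policies differ. It has positive mass under both, since their occupation measures are different. By~\eqref{eq:regen} and~\eqref{eq:slack}, their simple mixture with the coefficient~\eqref{eq:coeff} has frequency $F_{\max}$ and cost $\J^*$. This mixture is a switching policy with exactly one non-integral threshold.

\end{document}
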